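# Bayesian Active Learning by Entropic Mean Objective Cost of Uncertainty: Polynomial Competitiveness under Finite Mixtures of Product Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning by the mean objective cost of uncertainty (MOCU) is optimal for a single query, but it can get stuck. Soft MOCU restores convergence on finite model classes, without a bound on the number of labels. In this paper, we compare one-step-look-ahead learning with the Bayes-optimal adaptive policy for a budget of $T$ queries, whose expected MOCU we denote by $\mathrm{OPT}_T$. We consider finite pools of repeatable queries, bounded costs averaged over $M$-way decisions, and priors under which the candidates are independent given a shared variable with $n$ values. This covers every finite model class and every prior that is independent across candidates. We show that Soft MOCU can need exponentially many labels in $T$ when $\log n=O(T)$. We then construct a concave function within $4/k$ of MOCU, called *Entropic MOCU*. Greedily reducing it gives expected MOCU at most $(1+\varepsilon)\mathrm{OPT}_T+2\varepsilon e^{-k}$ after $O(k^4MT^2(T+\log n)/\varepsilon^2)$ queries. The bound does not depend on the noise, the pool size or the number of candidate-specific parameters. For finite model classes it improves to one that is linear in $T$. The linear dependence on each of $M$, $\log n$ and $\varepsilon^{-2}$ is necessary for rules that rank candidates without knowing which others are available.

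## 1 INTRODUCTION

When labels or experiments are expensive, a learner should request those that matter to its final decisions. Given a prior and a budget of $T$ queries, dynamic programming finds the best adaptive policy, but its search grows exponentially with $T$. Most Bayesian active learning methods therefore look only one query ahead. In this paper, we study how many extra labels this shortcut requires.

Expected Loss Reduction (ELR) selects the query that most lowers the expected classification error (Roy and McCallum, 2001). Equivalently, it maximizes the reduction in the Mean Objective Cost of Uncertainty (MOCU) of Yoon et al. (2013). Zhao et al. (2021) traced the poor long-run behavior of this rule to the piecewise linearity of MOCU. They introduced a smooth concave approximation, Soft MOCU, and proved that it converges to the optimal classifier on finite model classes. Their work raises the question of whether some concave approximation of MOCU makes one-step look-ahead competitive with optimal planning at a finite budget.

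Competitive guarantees are known in several special settings. One line of work identifies a hypothesis, or its equivalence class, from a finite list (Dasgupta, 2004; Golovin et al., 2010). With noise, the bound of Chen et al. (2017) depends on the noise rate and compares against a policy required to reach a smaller error. The bound of Gan et al. (2021) depends on a separation parameter. These guarantees grow with the logarithm of the number of models, so they say little when each candidate has its own uncertain parameter. Another line treats noiseless independent bits. Under the uniform distribution, Blanc et al. (2022) greedily build a decision tree of depth $O(\log^3S/\varepsilon^3)$ and error $O(\mathrm{opt})+\varepsilon$, where opt is the least error of a tree with $S$ leaves. For Bayesian linear regression, where adaptivity plays no role, Mussmann (2026) determines the approximation ratio of the myopic rule up to a constant.

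Here we consider priors that combine a shared variable taking $n$ values with conditionally independent local parameters. We first show that on such priors Soft MOCU can be exponentially slower than optimal planning, even with several steps of look-ahead. We then propose Entropic MOCU. For any bounded cost averaged over $M$-way decisions, it reaches $(1+\varepsilon)\mathrm{OPT}_T+\delta$ with a number of labels polynomial in $T$, $M$, $\log n$, $1/\varepsilon$ and $\log(1/\delta)$. Only the shared uncertainty enters this bound, and the guarantee remains meaningful when $\mathrm{OPT}_T$ is exponentially small. To our knowledge, such a guarantee is new even for noiseless independent bits. Finally, we prove lower bounds for rules that score candidates individually.

The construction draws on several earlier ideas. Smoothing to reveal interactions comes from Jones (2016) and Blanc et al. (2020). Geometric-mean potentials appear in Kearns and Mansour (1999), and valuing repeated measurements by their gain per sample in Frazier and Powell (2010). Our main tool, Lemma 2, extends the resampling argument of O'Donnell et al. (2005) to dependent variables and combines it with a Hellinger chain rule in the spirit of Jayram (2009).

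## 2 BACKGROUND

We begin with the learning objective, the benchmark and the class of priors. Logarithms are natural unless marked otherwise.

### 2.1 Mean Objective Cost of Uncertainty

Let $j$ range over a finite set of decisions, and let $\mathbb E_j$ denote a fixed weighted average over them. Each decision selects one of $M$ actions $b$, at a cost $\ell_{jb}(\theta)\in[0,1]$ that may be any measurable function of the uncertain parameter $\theta$. For a distribution $\pi$ of $\theta$, MOCU is

$$\mathcal M(\pi)=\mathbb E_j\min_b\mathbb E_\pi[\ell_{jb}(\theta)].\tag{1}$$

In classification, $j$ is a test input and $\ell_{jb}(\theta)=\max_y p(y|j,\theta)-p(b|j,\theta)$. Then (1) is the expected excess error of the optimal Bayesian classifier, as in Zhao et al. (2021).

### 2.2 Pool-based Bayesian Active Learning

The pool $\mathcal X$ is finite. Querying $x\in\mathcal X$ returns an outcome $y$ from a finite set with probability $p(y|x,\theta)$. Queries may be repeated, and outcomes are independent given $\theta$. We write $\pi^t$ for the posterior after $t$ queries. For a function $f$ of the posterior, let

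$$\Delta_xf(\pi)=f(\pi)-\mathbb E_{p(y|x)}f(\pi|x,y).$$

If $f$ is concave, no observation increases it in expectation (DeGroot, 1962). In particular, $\Delta_xf\ge0$.

Our benchmark $\mathrm{OPT}_T(\pi)$ is the least expected MOCU attainable from $\pi$ with $T$ adaptive queries. A deterministic policy attains it. Being a minimum of linear functions, it is concave in $\pi$.

**Definition 1** *A prior is hierarchical of order $n$ if $\theta=(s,(\theta_x)_{x\in\mathcal X})$, where $s\in\{1,\dots,n\}$, the $\theta_x$ are independent given $s$, and $p(y|x,\theta)$ depends on $\theta$ only through $(s,\theta_x)$.*

The local parameters $\theta_x$ may take values in any standard Borel spaces. A query at $x$ multiplies the density by a function of $(s,\theta_x)$, so every posterior is again hierarchical of order $n$. A *finite model class* is the case $\theta=s$. Independent priors, such as the Dirichlet priors on feature bins used by Zhao et al. (2021), have $n=1$.

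## 3 METHODS

This section first shows that smoothing the predictive probabilities does not give label efficiency. It then defines Entropic MOCU and proves its guarantee.

### 3.1 Analysis of Soft-MOCU-based Active Learning

For binary classification, Soft MOCU is a linear function of $\pi$ plus $\mathbb E_x\,\phi(p(1|x))$, where $\phi(u)=-\frac1k\log(e^{ku}+e^{k(1-u)})$. The linear term cancels in the acquisition function. Taking $\phi(u)=\min(u,1-u)$ gives ELR, and taking the binary entropy gives the criterion of Bickford Smith et al. (2023).

An *$h$-step $\phi$-learner* finds, in each iteration, an adaptive plan of $h$ queries that maximizes the expected reduction of $\mathbb E_x\phi(p(1|x))$. It then makes the first query of that plan. Bad instances for one-step value of information are known (Chen et al., 2017). The following one covers every $\phi$ and deeper look-ahead.

**Proposition 1** *Let $\phi:[0,1]\to\mathbb R$ be concave and not affine. There is $\alpha>0$ such that, for all $1\le h<T$ and $w\in(0,1/2]$, some binary classification problem has the following properties. Its test inputs are its candidates, its prior is hierarchical of order $2^T$, and $\mathrm{OPT}_T\le w$. Every $h$-step $\phi$-learner has $\mathcal M(\pi^N)\ge1/16$ for all $N\le\alpha w2^{T-h}-h-1$.*

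**Proof.** A concave function has a second-order expansion at almost every point. Hence there are $p\in[1/4,1/2]$ and $C>0$ with

$$\phi(u)\ge\phi(p)+\phi'(p)(u-p)-C(u-p)^2\quad\text{on }[0,1].$$

Since $\phi$ is not affine, $\gamma=\phi(p)-p\phi(1)-(1-p)\phi(0)$ is positive. Set $\alpha=\gamma/C$ and $L=\lfloor\alpha w2^{T-h}\rfloor$. We may assume $L>h$.

Let $s$ be uniform on $2^T$ values. Each Boolean function $f$ of $s$ is a *main* candidate with label $f(s)$. The main candidates have total test weight $1-w$, distributed so that the values of a random $f$ are independent Bernoulli$(p)$ variables. There are also $L$ *distractors* of weight $w/L$ each, whose labels are independent Bernoulli$(p)$ local parameters. Querying the binary digits of $s$ shows that $\mathrm{OPT}_T\le w$.

If the posterior of $s$ is uniform on a set $S$, the predictive probability at a random main candidate has mean $p$ and variance $p(1-p)/|S|$. The average of $\phi$ over main candidates therefore lies between $\phi(p)-C/(4|S|)$ and $\phi(p)$.

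Suppose that no main candidate has been queried and that at least $h$ distractors are unqueried. Whether a plan makes a main query is determined by the distractor labels. Let $\lambda$ be the probability that it does. Given those labels, the plan splits the values of $s$ into at most $2^h$ sets, so $\mathbb E[1/|S|]\le2^{h-T}$. Each new distractor gives an expected reduction of $\gamma w/L\ge C2^{h-T}$. The total expected reduction is thus at most

$$(h-\lambda)\gamma w/L+\lambda C2^{h-T}/4.$$

For $\lambda>0$ this is less than the reduction $h\gamma w/L$ obtained from distractors alone.

The first $L-h$ queries are therefore distractors. Since $\min(u,1-u)\ge u(1-u)$, during these queries MOCU is at least $(1-w)p(1-p)(1-2^{-T})\ge9/128$. □

This instance has $2^{T+L}$ models, so bounds in terms of the logarithm of the number of models are also exponential in $T$. An efficient learner must tell shared uncertainty from local uncertainty.

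### 3.2 Entropic-MOCU-based Active Learning

Fix an integer $T\ge1$ and a real number $k\ge2$. Put $\delta=e^{-k}$ and $\Lambda=1+\log n$. We keep the costs away from zero by setting $c_{jb}=\delta+(1-\delta)\ell_{jb}$. With these costs, MOCU and the benchmark become

$$R=\delta+(1-\delta)\mathcal M,\qquad R_T=\delta+(1-\delta)\mathrm{OPT}_T.$$

A *run* $Z_x$ is a list of $G_x$ fresh outcomes at $x$. The lengths $G_x$ are independent of each other and of everything else, with

$$\Pr(G_x\ge i)=q^i,\qquad q=T/(T+1).$$

Write $Z=(Z_x)_{x\in\mathcal X}$. Runs are only simulated and use no labels.

For a bounded function $f$ of the posterior, let $f^x(\pi)=\mathbb Ef(\pi|Z_x)$ and $\Delta^{\rm run}_xf=f-f^x$. A run is empty with probability $1/(T+1)$. Otherwise it consists of one outcome followed by another run. Hence $(T+1)f^x(\pi)=f(\pi)+T\,\mathbb Ef^x(\pi|x,y)$, that is,

$$\Delta_x^{\rm run}f=T\,\Delta_xf^x.\tag{2}$$

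For a cost $c$ with values in $[\delta,1]$, let $\bar c=\mathbb E_\pi c$, $\bar c_s=\pi(s)\mathbb E_\pi[c|s]$ and $F=\mathbb E_\pi[c|s,Z]$. We soften the expected cost by adding a shared and a local entropy:

$$H_c^{\rm sh}=\sum_s\bar c_s\log\frac1{\bar c_s},\qquad H_c^{\rm loc}=\mathbb E\Big[F\log\frac1F\Big],\qquad A_c=\bar c+\frac{H_c^{\rm sh}}{k\Lambda}+\frac{H_c^{\rm loc}}k.\tag{3}$$

The shared term is a cost-weighted version of the entropy used in BALD (Houlsby et al., 2011), restricted to $s$. The local term credits a query for what it reveals about the cost when most other candidates have also been observed.

Writing $A_{jb}$ for $A_{c_{jb}}$, we soften the minimum over actions by

$$\Phi_j=\Big(\min_bA_{jb}\Big)^{1-1/k}\prod_bA_{jb}^{1/(kM)},\qquad\Phi=\mathbb E_j\Phi_j.\tag{4}$$

Every action keeps an exponent of at least $1/(kM)$, however poor it currently looks. *Entropic MOCU* and its acquisition function are

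$$\mathcal M^e=\Big(1-\frac1k\Big)\Phi+\frac1k\min_x\Phi^x,\qquad U^e(x;\pi)=\Delta_x\mathcal M^e(\pi).\tag{5}$$

The last term of $\mathcal M^e$ accounts for candidates that say something about $s$ only after several repetitions. We also analyze the cheaper index

$$\Gamma(x;\pi)=\max\Big\{\Delta_x\Phi(\pi),\ \frac{\Delta_x^{\rm run}\Phi(\pi)}{kT}\Big\}.\tag{6}$$

### 3.3 Theoretical Guarantee

We first check that Entropic MOCU is a concave approximation of MOCU. We then show that whenever $T$ planned queries can reduce MOCU, a single query reduces Entropic MOCU by a controlled amount.

**Lemma 1** *The functions $H^{\rm sh}_c$, $H^{\rm loc}_c$, $A_c$, $\Phi_j$, $\Phi^x$ and $\mathcal M^e$ are concave in $\pi$. Moreover,*

$$\bar c\le A_c\le3\bar c,\qquad \frac R2\le\mathcal M^e\le\Phi\le\min\Big\{10R,\frac32\Big\},\qquad-\frac1k\le\mathcal M^e-\mathcal M\le\frac4k.$$

**Proof.** Each $\bar c_s$ is linear in $\pi$, so $H_c^{\rm sh}$ is concave. We can write $H_c^{\rm loc}=\sum_{s,z}u_{sz}\log(v_{sz}/u_{sz})$, where $v_{sz}=\Pr(s,Z=z)$ and $u_{sz}=v_{sz}F(s,z)$ are linear in $\pi$. Each summand is jointly concave. Thus $H_c^{\rm loc}$ and $A_c$ are concave.

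As a function of $(A_{jb})_b$, (4) is a minimum of weighted geometric means, so it is concave and increasing. Hence $\Phi_j$ is concave in $\pi$. The function $\Phi^x=\sum_z\Pr(Z_x=z)\Phi(\pi|z)$ is a sum of perspectives of $\Phi$ composed with linear maps. It is therefore concave, and so is $\mathcal M^e$.

Since $F\in[\delta,1]$, we have $0\le H_c^{\rm loc}\le\min\{k\bar c,\,1/e,\,1-\bar c\}$. Also $0\le H_c^{\rm sh}\le\bar c\log(n/\bar c)\le\min\{k\Lambda\bar c,\,\Lambda\}$. Hence

$$\bar c\le A_c\le\min\{3\bar c,\ \bar c+(1+1/e)/k,\ 3/2\}.$$

Let $a=\min_bA_{jb}\ge\delta$. Then $a\le\Phi_j\le a^{1-1/k}(3/2)^{1/k}\le3/2$. The middle expression is at most $e\sqrt{3/2}\,a\le10a/3$. By the weighted AM–GM inequality it is also at most $a+3/(2k)$. Using $\delta\le1/(ek)$, we obtain

$$R\le\Phi\le\min\{10R,\ 3/2,\ \mathcal M+4/k\}.$$

The remaining claims follow from $(1-1/k)\Phi\le\mathcal M^e\le\Phi$ and $\mathcal M\le R\le1$. □

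In particular, the query selected by $U^e$ achieves the best one-step MOCU reduction up to $5/k$.

For finite measures on a countable set, define

$$d^2(P,Q)=\sum(\sqrt Q-\sqrt P)^2,\qquad d_+^2(P,Q)=\sum(\sqrt Q-\sqrt P)_+^2.$$

Both summands are jointly convex and homogeneous of degree one. Neither quantity therefore increases when the same Markov or sub-Markov kernel is applied to both measures. The Hellinger distance $d$ is a metric, and $d^2(P,Q)\le\mathrm{KL}(P\|Q)$ for probability measures.

**Lemma 2** *Let $\rho$ be any law of a finite vector $(Z_i)$ of discrete variables, and let $Q=\bigotimes_iQ_i$. A deterministic procedure adaptively reads at most $T$ distinct coordinates. Let $\rho^V$ and $Q^V$ be the laws of its transcript, and let $\nu_i$ be the probability under $Q$ that it reads $i$. Then*

$$d_+^2(\rho^V,Q^V)\le2\sum_i\nu_i\big[\mathrm{KL}(\rho_i\|Q_i)+4T\,I_\rho(Z_i;Z_{-i})\big].$$

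Here $\rho_i$ is a marginal and $I_\rho$ is mutual information. The weights $\nu_i$ do not depend on $\rho$, which will let one query serve all decisions, actions and values of $s$ at once.

**Proof.** By adding constant coordinates, we may assume that exactly $T$ are read. Let $i_t$ be the coordinate read after the history $v_{<t}$. Define sub-probability measures on histories by $\mu_0=1$ and

$$\mu_t(v_{\le t})=\min\{Q(v_{\le t}),\ \mu_{t-1}(v_{<t})\rho_{i_t}(v_t)\}.$$

We first compare $\mu_T$ with $Q^V$. Fix $v_{<t}$ and put $i=i_t$, $\alpha^2=Q(v_{<t})$ and $\beta^2=\mu_{t-1}(v_{<t})$, with $0\le\beta\le\alpha$. Then

$$\sum_{v_t}\Big(\sqrt{Q(v_{\le t})}-\sqrt{\mu_t(v_{\le t})}\Big)^2\le\sum_y\Big(\alpha\sqrt{Q_i(y)}-\beta\sqrt{\rho_i(y)}\Big)^2=(\alpha-\beta)^2+\alpha\beta\,d^2(\rho_i,Q_i).$$

Using $\alpha\beta\le\alpha^2$ and summing over histories and times gives

$$d^2(\mu_T,Q^V)\le\sum_i\nu_i\,\mathrm{KL}(\rho_i\|Q_i).\tag{7}$$

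Next we compare $\mu_T$ with $\rho^V$. Write $\mu_t=\kappa_t\,\mu_{t-1}\,\rho_{i_t}(v_t)$ with $\kappa_t=\kappa_t(v_{\le t})\in[0,1]$. Define a sub-Markov kernel $\mathsf K_t$ on pairs $(v_{<t},z)$ as follows. It appends $v_t=z_{i_t}$ to the history, replaces $z_{i_t}$ by a fresh draw from $\rho_{i_t}$, and keeps the result with probability $\kappa_t$. Let $\sigma=\rho\mathsf K_1\cdots\mathsf K_T$. No coordinate is read twice, so the transcript marginal of $\sigma$ satisfies $\sigma^V\le\rho^V$.

At a point $(v_{<t},y,z)$ with $i=i_t$, the measures $(\mu_{t-1}\otimes\rho)\mathsf K_t$ and $\mu_t\otimes\rho$ equal $\kappa_t\mu_{t-1}$ times

$$\rho(y,z_{-i})\rho_i(z_i)\qquad\text{and}\qquad\rho_i(y)\rho(z),$$

respectively. Each of these two laws of $(y,z)$ is at distance $d(\rho,\rho_i\otimes\rho_{-i})$ from $\rho_i(y)\rho_i(z_i)\rho_{-i}(z_{-i})$. The square of that distance is at most $I_\rho(Z_i;Z_{-i})$. Since $\kappa_t\mu_{t-1}\le Q(v_{<t})$,

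$$d^2\big((\mu_{t-1}\otimes\rho)\mathsf K_t,\ \mu_t\otimes\rho\big)\le4\sum_iQ(i_t=i)\,I_\rho(Z_i;Z_{-i}).$$

The kernels do not increase $d$, so $d(\sigma,\mu_T\otimes\rho)$ is at most the sum of these $T$ distances. Applying Cauchy–Schwarz and taking transcript marginals gives

$$d^2(\sigma^V,\mu_T)\le4T\sum_i\nu_i\,I_\rho(Z_i;Z_{-i}).\tag{8}$$

Finally, $\sigma^V\le\rho^V$ implies $d_+(\rho^V,Q^V)\le d(\sigma^V,\mu_T)+d(\mu_T,Q^V)$. Squaring and using (7) and (8) completes the proof. □

For a deterministic policy with $T$ queries and transcript $W$, define the cost-weighted transcript law $P_c(w)=\mathbb E[c\,\mathbb 1(W=w)]/\bar c$.

**Lemma 3** *For every hierarchical $\pi$ of order $n$ and every such policy, there are a law $Q$ on transcripts and weights $\nu_x\ge0$ with $\sum_x\nu_x\le T$ such that, for all costs $c$ with values in $[\delta,1]$,*

$$\bar c\,d_+^2(P_c,Q)\le2ek\sum_x\nu_x\big[\Lambda\,\Delta_x^{\rm run}A_c+4T^2\Delta_xA_c\big].$$

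*For a finite model class, $Q$ and $\nu$ can be chosen so that the right side is replaced by $2k\Lambda\sum_x\nu_x\Delta_xA_c$.*

**Proof.** For $s$ with $\pi(s)>0$, let $\rho^s$ and $P_{c,s}$ be the laws of $Z$ and $W$ when $\theta$ is drawn from $\pi(\cdot|s)$ reweighted by $c$. Then $\bar cP_c=\sum_s\bar c_sP_{c,s}$. Let $Q_x$ be the law of $Z_x$ under $\pi$. Let $Q$ be the law of $W$ when the outcome sequences at different candidates are made independent, each keeping its marginal law under $\pi$.

Simulate the policy on $Z$. Read all of $Z_x$ when $x$ is first requested, and stop if a requested outcome is missing. This reads at most $T$ coordinates. Let $\nu_x$ be the probability that it reads $x$ under $\bigotimes_xQ_x$.

The runs are long enough for any given transcript $w$ with probability exactly $q^T\ge1/e$. The simulation therefore completes with transcript $w$ with probability $q^TP_{c,s}(w)$ under $\rho^s$, and $q^TQ(w)$ under $\bigotimes_xQ_x$. Convexity, data processing and Lemma 2 give

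$$\bar c\,d_+^2(P_c,Q)\le2e\sum_x\nu_x\sum_s\bar c_s\big[\mathrm{KL}(\rho^s_x\|Q_x)+4T\,I_{\rho^s}(Z_x;Z_{-x})\big].\tag{9}$$

Observing $Z_x=z$ changes $\bar c_s$ to $\bar c_s\rho_x^s(z)/Q_x(z)$. Substituting this in (3),

$$\sum_s\bar c_s\,\mathrm{KL}(\rho_x^s\|Q_x)=\Delta_x^{\rm run}H_c^{\rm sh}\le k\Lambda\,\Delta_x^{\rm run}A_c.\tag{10}$$

Let $F_{-x}=\mathbb E[c|s,Z_{-x}]$, and let $\pi_{s,x}$ be the unweighted law of $Z_x$ given $s$. The runs are independent given $s$, so the density of $\rho^s$ with respect to $\pi_{s,x}\otimes\rho^s_{-x}$ is $F/F_{-x}$. Mutual information is at most the divergence from any product law. Hence

$$\sum_s\bar c_s\,I_{\rho^s}(Z_x;Z_{-x})\le\mathbb E\Big[c\log\frac F{F_{-x}}\Big]=f(\pi)-H_c^{\rm loc}(\pi),$$

where $f=\mathbb E[F_{-x}\log(1/F_{-x})]$. Since $f^x=H_c^{\rm loc}$, (2) shows that the right side equals $T\Delta_xH_c^{\rm loc}\le kT\Delta_xA_c$. Together with (9) and (10), this proves the first claim.

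For a finite model class, apply Lemma 2 to $T$ separate outcomes at each candidate. Give each outcome at $x$ the reference marginal $p(\cdot|x)$, and let $\nu_x$ be the expected number of queries at $x$ under the reference law. The simulation always completes. The outcomes are independent given $s$ and $c$ depends only on $s$, so the mutual information terms vanish. Identity (10) for a single outcome gives the second claim. □

Define

$$B=\begin{cases}66\,k^2MT^2(k\Lambda+4T)&\text{for a hierarchical prior of order }n,\\ 24\,k^2MT\Lambda&\text{for a finite class of }n\text{ models}.\end{cases}\tag{11}$$

**Lemma 4** *For every hierarchical $\pi$ of order $n$,*

$$\max_x\Gamma(x;\pi)\ge\frac{(R(\pi)-R_T(\pi))^2}{B\,R(\pi)}.$$

*For a finite model class the bound holds for $\max_x\Delta_x\Phi(\pi)$. Every maximizer $x$ of $\Gamma$ satisfies $U^e(x;\pi)\ge\Gamma(x;\pi)/2$.*

This lemma says that the learner slows down only when optimal planning has little left to gain.

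**Proof.** Apply Lemma 3 to an optimal policy with $T$ queries. Fix $j$, and write $P_b=P_{c_{jb}}$ and $m_j=\min_b\bar c_{jb}$. The policy reduces the expected cost of decision $j$ by

$$0\le g_j=m_j-\sum_w\min_b\bar c_{jb}P_b(w)\le m_j\sum_w\max_b\big(Q(w)-P_b(w)\big)_+.$$

Since $(Q-P)_+\le2\sqrt Q(\sqrt Q-\sqrt P)_+$, Cauchy–Schwarz gives

$$\frac{g_j^2}{m_j}\le4m_j\sum_bd_+^2(P_b,Q).\tag{12}$$

Let $\Delta$ stand for either $\Delta_x$ or $\Delta_x^{\rm run}$, and put $u_b=\Delta A_{jb}/A_{jb}\in[0,1)$. Jensen's inequality applied to (4), followed by the weighted AM–GM inequality, gives

$$\Phi_j-\Delta\Phi_j\le\Phi_j\prod_b(1-u_b)^{1/(kM)}\le\Phi_j\Big(1-\frac1{kM}\sum_bu_b\Big).$$

As $\Phi_j\ge m_j$ and $A_{jb}\le3\bar c_{jb}$, it follows that

$$m_j\sum_b\frac{\Delta A_{jb}}{\bar c_{jb}}\le3kM\,\Delta\Phi_j.\tag{13}$$

We have $\mathbb E_jg_j=R-R_T$ and $\mathbb E_jm_j=R$. By Cauchy–Schwarz, (12), Lemma 3 and (13),

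$$\frac{(R-R_T)^2}R\le\mathbb E_j\frac{g_j^2}{m_j}\le24ek^2M\sum_x\nu_x\big[\Lambda\,\Delta_x^{\rm run}\Phi+4T^2\Delta_x\Phi\big]\le B\max_x\Gamma(x;\pi).$$

For a finite model class, the second part of Lemma 3 gives the upper bound $24k^2MT\Lambda\max_x\Delta_x\Phi$ instead.

Now let $x$ maximize $\Gamma$. Both terms of $\mathcal M^e$ are concave, so both contribute nonnegatively to $U^e$. If $\Gamma(x;\pi)=\Delta_x\Phi$, the first term contributes at least $\Gamma(x;\pi)/2$. Otherwise $x$ maximizes $\Delta_x^{\rm run}\Phi$ and hence attains the minimum in (5). By (2), the second term then contributes at least $\Delta_x\Phi^x/k=\Gamma(x;\pi)$. □

**Theorem 1** *In the setting of Section 2, let $\pi^0$ be hierarchical of order $n$, and let $T\ge1$ and $k\ge2$. Suppose that each query maximizes $U^e$, or that each query maximizes $\Gamma$, with ties broken arbitrarily. Then, with $B$ as in (11), for every $\varepsilon\in(0,1]$ and every $N\ge80B(k+2+\varepsilon^{-2})$,*

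$$\mathbb E\,\mathcal M(\pi^N)\le(1+\varepsilon)\,\mathrm{OPT}_T(\pi^0)+2\varepsilon e^{-k}.$$

*For a finite model class, the same holds for the learner that maximizes $\Delta_x\Phi$. That learner does not depend on $T$, so its guarantee holds for all $T$ simultaneously.*

**Proof.** Let $\psi_t=\mathbb E\mathcal M^e(\pi^t)$, $r_t=\mathbb ER(\pi^t)$ and $v=R_T(\pi^0)\ge\delta$. By concavity, $r_t$ is nonincreasing and $\mathbb ER_T(\pi^t)\le v$. Lemma 4 applies to every posterior, so Cauchy–Schwarz gives

$$\psi_t-\psi_{t+1}\ge\frac{(r_t-v)_+^2}{2Br_t}.\tag{14}$$

By Lemma 1, $r_t/2\le\psi_t\le10r_t$ and $\psi_0\le3/2$.

While $r_t\ge2v$, the right side of (14) is at least $r_t/(8B)\ge\psi_t/(80B)$. Set $t_1=\lceil80B(k+1)\rceil$. If $r_{t_1}\ge2v$, then $\delta\le v\le\psi_{t_1}\le\frac32e^{-k-1}<\delta$, which is impossible. Hence $r_{t_1}<2v$ and $\psi_{t_1}<20v$.

Suppose that $r_N>(1+\varepsilon)v$. Then every step from $t_1$ to $N$ lowers $\psi_t$ by at least $\varepsilon^2v/(4B)$. There are at least $80B/\varepsilon^2$ such steps, so $\psi_N<0$, a contradiction. Thus $r_N\le(1+\varepsilon)v$. Returning to the original costs,

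$$\mathbb E\mathcal M(\pi^N)\le(1+\varepsilon)\mathrm{OPT}_T(\pi^0)+\frac{\varepsilon\delta}{1-\delta},$$

which gives the bound.

For a finite model class, $F=c(s)$, so $\Phi$ does not involve $T$. The same argument applies with $\psi_t=\mathbb E\Phi(\pi^t)$. □

Theorem 1 needs $O(k^4MT^2(T+\log n)/\varepsilon^2)$ queries in general and $O(k^3MT\Lambda/\varepsilon^2)$ for finite classes. On the instance of Proposition 1 with $w=2^{-T/2}$, taking $k=T$ and $\varepsilon=1$ gives expected MOCU $O(2^{-T/2})$ after polynomially many labels. For large $T$, Soft MOCU with any fixed smoothing parameter stays above $1/16$ for $\Omega(2^{T/2})$ labels.

The learner can also be implemented in polynomial time. For finite classes, $\Phi$ is an explicit finite sum. In general, suppose that we can evaluate the costs, sample decisions and outcomes, sample $\theta_x$ given $s$ and the outcomes at $x$, and evaluate the probability of those outcomes given $s$. Since all costs are at least $\delta$, $U^e$ consists of a fixed number of nested expectations joined by maps with Lipschitz constants polynomial in $1/\delta$ and $\Lambda$. Nested Monte Carlo thus estimates it to mean absolute error $\eta$ with an expected number of operations polynomial in $n$, $|\mathcal X|$, $M$, $T$, $1/\delta$ and $1/\eta$. With $\eta=\varepsilon^2\delta/(16B|\mathcal X|)$, maximizing the estimates loses at most $\varepsilon^2\delta/(8B)$ in (14). This is at most half of its right side while $r_t>(1+\varepsilon)v$, so twice as many queries suffice.

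## 4 CONSEQUENCES AND LOWER BOUNDS

We now apply Theorem 1 to three further settings, and then examine which factors in its bound are necessary.

### 4.1 Constrained Priors, Parametric Models and Decision Trees

Suppose the true prior $\pi'$ has density at most $e^D$ with respect to a hierarchical prior $\pi$. An example is an independent prior conditioned on an arbitrary constraint of probability $e^{-D}$. Run the learner for $\pi$ with costs $e^{-D}(d\pi'/d\pi)\ell_{jb}$ and parameter $k+D$. The expected cost of every procedure in the original problem is $e^D$ times its expected cost in the new one. The conclusion of Theorem 1 therefore holds for $\pi'$, with $k+D$ replacing $k$ in the number of queries.

Next, consider classification with $\theta\in[0,1]^r$, where $p(\cdot|x,\theta)$ is $L$-Lipschitz from the supremum norm to total variation. Rounding $\theta$ to a grid of mesh $\eta/L$ leaves a finite class with $\log n\le r\log(1+L/\eta)$. By coupling the outcomes, rounding changes the expected cost of any procedure with at most $N$ queries by at most $(N+2)\eta$. The finite-class bound thus extends to such models, including Bayesian logistic regression with bounded features and weights. The label count is linear in $T$ and $r$ up to logarithmic factors.

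Finally, take noiseless independent bits and the task of predicting a Boolean function of them, so that $n=1$ and $M=2$. Then $\mathrm{OPT}_T$ is the least error of a decision tree of depth $T$. With $k=2$, the learner builds a tree of depth $O(T^3/\varepsilon^2)$ and error at most $\mathrm{OPT}_T+\varepsilon$. Under the uniform distribution, a tree with $S$ leaves is $\varepsilon$-close to one of depth $\lceil\log_2(S/\varepsilon)\rceil$. This removes the constant factor in the error bound of Blanc et al. (2022). With $k=\log(1/\delta)$, error $1.01\,\mathrm{OPT}_T+\delta$ needs depth polynomial in $T$ and $\log(1/\delta)$, whereas their depth bound is polynomial in $1/\delta$.

### 4.2 Lower Bounds for Index Rules

Suppose that only a subset $\mathcal X'\subseteq\mathcal X$ is available for querying. An *index rule* ranks all of $\mathcal X$ using the model, the costs, the history and possibly random bits, but not $\mathcal X'$. The highest-ranked available candidate is then queried. ELR, BALD and Soft MOCU are index rules. So is maximizing $\Gamma$. The proof of Theorem 1 applies to it with $\Phi$ unchanged, once the benchmark and the extrema over $x$ are restricted to $\mathcal X'$.

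**Proposition 2** *Let $T\ge4$. There are problems as follows such that, for every index rule, some available set $\mathcal X'$ gives the stated bound.*

*(i) For even $M$ and odd $J$, there is a problem of order $n=1$ with $\mathbb E\mathcal M(\pi^N)\ge\mathrm{OPT}_T+(32J)^{-1/2}$ for $N\le MJT/32$.*

*(ii) For every integer $K\ge1$, there is a finite class with $M=2$ and $n\le2^{KT}$ for which $\mathrm{OPT}_T=0$ and $\mathbb E\mathcal M(\pi^N)\ge1/4$ for $N\le KT/16$.*

**Proof.** Both problems have $K$ groups of $T$ signs, and each candidate reveals one sign. Let $\chi_g$ be the product of the signs in group $g$. Given $\chi=(\chi_g)$, the signs are uniform subject to these products. The costs depend only on $\chi$. Let $m_0$ be the prior MOCU and $m_1\le m_0$ the expected MOCU after observing one $\chi_g$. In both problems $m_1$ does not depend on $g$.

Mark an independent uniform member of each group, and choose a uniform group $g^*$. Let $\mathcal X'$ contain all unmarked candidates and the marked member of $g^*$. Then $\mathrm{OPT}_T\le m_1$.

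Consider the *null execution* of $N$ steps in which no marked candidate is available. In each step, inspect the ranking in order until an available candidate is found. A group is *hit* when its marked member is first inspected. Let $Y$ be the number of hit groups.

There are at most $N+Y$ first-time inspections. In a group that has not been hit and has $i$ members already found available, a first-time inspection is a hit with conditional probability $1/(T-i)$. This is at most $2/T$ when $i<T/2$, and at most $2N/T$ groups ever reach $i\ge T/2$. Hence

$$\mathbb EY\le\frac{2N}T+\frac2T(N+\mathbb EY),$$

so $\mathbb EY\le8N/T$. Since $g^*$ is independent of the null execution, it is hit with probability at most $1/2$ when $N=\lfloor KT/16\rfloor$.

Condition on the marks, $g^*$, the unmarked signs and the rule's random bits. These are jointly independent of $\chi$ and determine the null execution. If $g^*$ is not hit, the real execution coincides with it, and the final decision has expected cost at least $m_0$. Otherwise the only further information available is $\chi_{g^*}$, and the expected cost is at least $m_1$. Some $\mathcal X'$ therefore has

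$$\mathbb E\mathcal M(\pi^N)\ge\frac{m_0+m_1}2\ge\mathrm{OPT}_T+\frac{m_0-m_1}2.$$

The bound extends to smaller $N$ by monotonicity.

For (i), let all signs be independent, and divide $K=MJ/2$ groups into $M/2$ families of size $J$. An action selects a family and guesses the majority of its products, at cost one if wrong. Then $m_0=1/2$ and

$$m_0-m_1=2^{-J}\binom{J-1}{(J-1)/2}\ge(8J)^{-1/2}.$$

For (ii), let all products equal one fair sign, which is to be guessed. Then $m_0=1/2$ and $m_1=0$. □

Taking $J$ of order $\varepsilon^{-2}$ shows that index rules need $\Omega(MT/\varepsilon^2)$ queries to meet the guarantee of Theorem 1 for small $\varepsilon$, even when $n=1$. Part (ii) shows that they need $\Omega(\log n)$ queries even for constant $T$, $M$ and $\varepsilon$.

## 5 CONCLUSIONS

Concave approximations of MOCU can differ exponentially in the labels they need. Those that smooth each predictive probability separately, including Soft MOCU, can be exponentially slower than optimal planning. Under hierarchical priors with a finite shared variable, Entropic MOCU matches the optimal $T$-query policy up to a factor $1+\varepsilon$ and an additive term exponentially small in $k$. It uses polynomially many queries, whatever the noise and however many local parameters the model has. For index rules, the general bound has the optimal dependence on each of $M$, $\log n$ and $\varepsilon$ taken separately. We have not determined the optimal exponent of $T$, which lies between one and three, or the optimal power of $k$. The constants are not optimized, and the empirical performance of the method remains to be studied.
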